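# DADS Under Input Coefficients That Vanish and Change Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic proved that Deadzone-Adapted Disturbance Suppression (DADS) control tolerates unknown time-varying input coefficients that are positive and bounded away from zero. This note removes both the sign and the lower bound. The plants are control-affine, satisfy the matching condition and have a known smooth control Lyapunov function. Their parameters and disturbances are bounded, with unknown bounds. Each coefficient may vanish and change sign infinitely often. In every short time window, we require that (i) the integral of its absolute value and (ii) the length of some subinterval without sign change are at least a gauge function of the window length. The designer selects the gauge, which can be arbitrarily small. A time-invariant controller with two states then gives, globally, an assignable residual set, a practical input-to-output stability estimate, and bounded gain and input. Condition (i) is necessary for uniform guarantees on this class of plants. Condition (ii) cannot be dropped, but it follows from (i), with a smaller gauge, for Hölder coefficients and for coefficients with boundedly many sign changes per unit time. For these the characterization is exact. The controller uses very large gains, so the results concern feasibility.

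**Keywords:** Robust Adaptive Control, Unknown Control Direction, Matching Condition, Control Lyapunov Function.

## 1. Introduction

A robust adaptive controller should bring the plant state to a small prescribed set, with bounded signals, when the size of the uncertainty is unknown. The Deadzone-Adapted Disturbance Suppression (DADS) scheme of [2, 3] does this by nonlinear damping with one adapted gain, whose update law has a deadzone as in $\lambda$-tracking [6]. In [1], Karafyllis and Krstic extended DADS to matched systems with unknown time-varying input coefficients $b_i$, assuming $\inf_{t\ge0}b_i(t)>0$. The later partial-state and strict-feedback results [4, 5] keep this assumption.

Several methods dispense with knowledge of the sign. Nussbaum gains [7, 8] and funnel control [9] handle a direction that is unknown but does not reverse. Sliding modes with a periodic switching function [10, 11] tolerate jumps of the direction, using known bounds on the uncertainty. Extremum seeking on a control Lyapunov function [12, 13, 14] gives practical stability for directions that pass through zero, or even vanish intermittently. To our knowledge, none of these methods gives a residual set independent of the disturbance size when the coefficients cross zero.

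This note asks which input coefficients are compatible with the DADS guarantees. For a bounded signal $b$ whose components are uniformly continuous or have boundedly many sign changes per unit time, the answer is

$$\inf_{t\ge0}\int_t^{t+\tau}|b_i(s)|\,ds>0\quad\text{for all }\tau>0,\ i=1,\dots,m. \tag{1.1}$$

This is necessary and sufficient for the guarantees to be attainable on every matched plant with a smooth control Lyapunov function. It is a version of the integral positivity condition from the theory of damped oscillators [15]. The controller does not know $b$. It needs only a lower gauge for the small-window behavior of these integrals and of the intervals of constant sign. For example, one controller serves all nonzero trigonometric polynomials together with all coefficients allowed in [1]. In the setting of [1], it can be chosen to retain every conclusion of Theorem 1 of that paper.

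The update law is that of [1, 2]. Feeding back a periodic function of the Lyapunov function plus a ramp goes back to [10, 11, 12], and adaptation of the probing frequency appears in [16]. The new element is to confine the probing to very thin, fast-moving bands of values of the Lyapunov function. A wrong sign then does almost no harm, while a short interval of constant sign suffices to make progress. The proof uses the flow transformation of Doss and Sussmann [17, 18] and needs no averaging.

Section 2 states and discusses the results. Section 3 works out the design for a double integrator, and Section 4 gives the proofs.

**Notation and Basic Notions.**

* $\mathbb R_+=[0,+\infty)$ and $x^+=\max(x,0)$. We write $|\cdot|$ for the Euclidean and induced norms, $x'$ for the transpose, $Dg$ for the Jacobian and $\|\cdot\|_\infty$ for the essential supremum. The classes $K_\infty$ and $KL$ are the usual ones.
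* A scalar signal *keeps its sign* on an interval if it is non-negative a.e. or non-positive a.e. there.
* As in [1], *practical Input-to-Output Stability* (p-IOS) bounds the output by a $KL$ term, plus a gain function of $\|d\|_\infty$, plus a constant. The *zero practical Output Asymptotic Gain* (zero p-OAG) property bounds its upper limit by a constant independent of $d$ and of the initial state.

## 2. Main Results

We consider the plant of [1], now with real-valued input coefficients:

$$\dot y=f(y)+\sum_{i=1}^m g_i(y)\big(b_iu_i+\varphi_i'(y)\theta+A_i'(y)d\big),\qquad y\in\mathbb R^n,\ u\in\mathbb R^m. \tag{2.1}$$

The mappings $f,g_i,\varphi_i,A_i$ are smooth and known, and $y$ is measured. The signals $b\in L^\infty(\mathbb R_+;\mathbb R^m)$, $\theta\in L^\infty(\mathbb R_+;\mathbb R^p)$ and $d\in L^\infty(\mathbb R_+;\mathbb R^q)$ are unknown, and so are their bounds.

**Assumption (H):** *There are smooth, positive definite, radially unbounded functions $V,Q$ such that, with $w_i(y):=\nabla V(y)g_i(y)$,*

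$$w_1(y)=\dots=w_m(y)=0\ \Longrightarrow\ \nabla V(y)f(y)\le-Q(y). \tag{2.2}$$

We fix $\alpha\in K_\infty$ with

$$\alpha(v)\le v\ \text{ for }v\ge0,\qquad 8\alpha(2V(y))\le Q(y)\ \text{ for }y\in\mathbb R^n. \tag{2.3}$$

Let $\omega(v,\cdot)$ solve $\dot\omega=-\alpha(\omega)$, $\omega(v,0)=v$. Then $\omega\in KL$.

**Definition 1:** A *gauge* is a smooth, non-decreasing function $\nu:(0,1]\to(0,1]$ with $\nu(\tau)\le\tau^2$. For $N\ge1$, the class $\mathcal B(\nu,N)$ consists of all $b\in L^\infty(\mathbb R_+;\mathbb R^m)$ such that, for all $i$, $t\ge0$ and $\tau\in(0,1/N]$:

**(C1)** $\int_t^{t+\tau}|b_i(s)|\,ds\ge\nu(\tau)$;

**(C2)** $b_i$ keeps its sign on some subinterval of $[t,t+\tau]$ of length $\nu(\tau)$.

We set $\mathcal B(\nu)=\bigcup_{N\ge1}\mathcal B(\nu,N)$. The controller will depend on $\nu$ but not on $N$.

**Remark 1: (a)** Assumptions (A) and (B) of [1] require that

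$$\nabla Vf\le-Q+\sigma\sum_{i}\delta_iw_i+\sum_i s_iw_i^2,\qquad \sum_i|\varphi_i|^2\le\mu\,(Q+\Lambda), \tag{2.4}$$

for constants $\sigma\in\mathbb R$, $\Lambda\ge0$ and smooth functions $\delta_i$, $s_i\ge0$, $\mu>0$. They imply (H), and they provide the smooth nominal stabilizer $u_i=-\sigma\delta_i-s_iw_i$. Assumption (H) is strictly weaker: $\dot y=y+y^2u$ satisfies it with $V=Q=y^2$ and has no continuous stabilizer.

**(b)** If $b_i\ge B>0$ for all $i$, then $b\in\mathcal B(\nu,\max(1,1/B))$ for every gauge. Every class $\mathcal B(\nu)$ also contains the signals with $\inf|b_i|>0$ whose sign changes are separated by some positive dwell time. Section 3 gives examples that cross zero.

We now describe the controller. Select constants $\varepsilon,\Gamma>0$, a gauge $\nu$, and any smooth *baseline feedback* $k:\mathbb R^n\times\mathbb R_+\to\mathbb R^m$. The choice $k\equiv0$ is allowed. Put

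$$M(y,\rho)=|f|+|\nabla V|+\sum_{i=1}^m\Big(|g_i|+|Dg_i|+|\nabla w_i|+(1+|g_i|)\big(|\varphi_i|+|A_i|+|k_i(y,\rho)|\big)\Big).$$

Take a smooth function $h:\mathbb R_+\to(0,+\infty)$ with Lipschitz constant at most 1 such that, for every $r\ge0$,

$$h(r)\le\min\Big(\frac1{100m},\ \alpha(\varepsilon/8),\ \frac1{(1+\Gamma)(1+r)}\Big), \tag{2.5}$$

$$h(r)M(y,\rho)\le1\quad\text{if }V(y)\le r+1,\ 0\le\rho\le r+1, \tag{2.6}$$

$$\nabla V(y)f(y)\le-Q(y)/2\quad\text{if }\varepsilon/4\le V(y)\le r+1,\ \max_i|w_i(y)|\le h(r). \tag{2.7}$$

Such a function exists. By (2.2), $\max_i|w_i|$ is positive on the compact set where $\varepsilon/4\le V\le r+1$ and $\nabla Vf\ge-Q/2$. Hence some positive non-increasing function $\bar h$ satisfies (2.5)–(2.7). Let $\varrho$ be a smooth probability density with compact support in $(0,1)$ and total variation at most 100. Then $h(r)=\int_0^1\varrho(s)\bar h(r+s)\,ds$ has all the required properties.

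Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,+\infty)$. The controller has a gain $\rho\ge0$ and a phase $\xi\in\mathbb R/2\pi\mathbb Z$:

$$u_i=k_i(y,\rho)+U_i,\qquad \dot\rho=\Gamma\,(V(y)-\varepsilon)^+,\qquad \dot\xi=\Omega. \tag{2.8}$$

The *pulses* $U_i$ are the smooth functions

$$U_i=G\,\beta\Big(\frac{8V(y)}{\varepsilon}\Big)\,\beta\Big(\frac{|w_i(y)|}{h^4}\Big)\Big(1-\beta\Big(\frac{|S_i|}{\Delta}\Big)\Big)S_i,\qquad S_i=\sin\Big(V(y)+\xi-\frac{i\pi}{m}\Big), \tag{2.9}$$

where $h$ stands for $h(V(y)+\rho)$ and

$$\Omega=\frac{10}{\nu(h^{21})},\qquad \Delta=\nu(h^{23})^2,\qquad G=\nu\big(\nu(h^{25})^4\big)^{-2}. \tag{2.10}$$

A pulse acts only when $V(y)$ lies in one of a sequence of thin bands, which move downward at speed $\Omega$. The two halves of a band apply opposite inputs. While $b_i$ keeps its sign and $w_i$ is not small, one half cannot be crossed, and it carries $V$ down. In all other situations the pulse adds at most the width of the band to $V$.

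**Theorem 1:** *Let Assumption (H) hold. Let $N\ge1$, $b\in\mathcal B(\nu,N)$ and $\theta,d\in L^\infty$, and put*

$$L=\max\big(N,\|\theta\|_\infty,\|d\|_\infty,\|b\|_\infty\big),$$

*where $\|b\|_\infty$ may be omitted if $k\equiv0$. For every initial state $(y_0,\rho_0,\xi_0)$ with $\rho_0\ge0$, the solution of (2.1), (2.8) is unique and exists on $\mathbb R_+$, and the input is bounded. Moreover, with $\bar V=V(y_0)+L+\varepsilon$, for all $t\ge0$,*

$$\limsup_{s\to+\infty}V(y(s))\le\varepsilon, \tag{2.11}$$

$$V(y(t))\le\max\Big(\omega(V(y_0),t),\ L-\rho_0,\ \frac\varepsilon2\Big)+\frac{\varepsilon}{16}, \tag{2.12}$$

$$\rho_0\le\rho(t)\le\lim_{s\to+\infty}\rho(s)\le\max(\rho_0,L)+\frac{\Gamma\bar V^2}{\alpha(\varepsilon/2)}. \tag{2.13}$$

The next result shows that the conclusions of [1] survive the addition of the pulses. Under (2.4), and for constants $C,\kappa>0$ with $2C\kappa\ge1$, the feedback of [1] in the variable $\rho=\kappa+\exp(z)$ is

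$$\begin{aligned}k_i&=-\big(C\rho s_i^2w_i^2+\rho s_i+C^3\rho^3P_i^2w_i^2+C\rho^2P_i\big)w_i,\\ P_i&=|\varphi_i|^2+|A_i|^2+\rho^2\mu+\delta_i^2.\end{aligned} \tag{2.14}$$

When $b_i\ge B>0$ for all $i$, the offset in its transient estimate is

$$\chi(\rho)=\frac{m\|d\|_\infty^2+m\sigma^2+m\big((\|\theta\|_\infty-\rho)^+\big)^2+2C\kappa\Lambda+2mB\big((B^{-1}-\rho)^+\big)^2}{4C\rho}. \tag{2.15}$$

**Theorem 2:** *Let (2.4) hold and let the baseline feedback be (2.14). If $b_i\ge B>0$ a.e. for all $i$ and $\rho_0>\kappa$, then, in addition to the conclusions of Theorem 1,*

$$V(y(t))\le2\max\big(\omega(V(y_0),t),\ \alpha^{-1}(\chi(\rho_0))\big)\quad\text{for all }t\ge0. \tag{2.16}$$

*Estimate (2.13) also holds with $L$ and $\bar V$ replaced by*

$$L_*=\frac{\kappa\chi(\kappa)}{\alpha(\varepsilon/2)},\qquad \bar V_*=2V(y_0)+2\alpha^{-1}(\chi(\kappa))+\varepsilon.$$

For the converse we allow controllers of any structure.

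**Definition 2:** A family $\mathcal F\subseteq L^\infty(\mathbb R_+;\mathbb R^m)$ is *admissible* if the following holds for every plant (2.1) satisfying (H) and every $\varepsilon>0$. There are a locally Lipschitz, finite-dimensional dynamic feedback with a fixed initial state, a non-decreasing function $\Xi:[1,+\infty)\to(0,+\infty)$, and numbers $N_b\ge1$ for $b\in\mathcal F$, such that, for all $b\in\mathcal F$, $\theta,d\in L^\infty$ and $y_0$, the closed-loop solution exists on $\mathbb R_+$, satisfies (2.11), and obeys

$$\|y\|_\infty+\|u\|_\infty\le\Xi\big(\max(|y_0|,\|\theta\|_\infty,\|d\|_\infty,N_b)\big). \tag{2.17}$$

The number $N_b$ plays the role that $1/B$ has in [1].

Call a scalar signal *regular* if it is uniformly Hölder continuous, or if there is an integer $j$ such that every unit interval splits into at most $j$ intervals on which the signal keeps its sign. These constants may differ between members of a family. Every non-negative measurable signal is regular.

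**Theorem 3:** *Every subset of a class $\mathcal B(\nu)$ is admissible. Furthermore:*

**(a)** *If $\mathcal F$ is admissible, there is one gauge $\nu$ such that every $b\in\mathcal F$ satisfies (C1) for some $N$.*

**(b)** *If all components of all members of $\mathcal F$ are regular, the condition in (a) is also sufficient. In that case $\mathcal F$ is admissible if and only if $\mathcal F\subseteq\mathcal B(\nu)$ for some gauge $\nu$.*

**(c)** *If each component of $b\in L^\infty(\mathbb R_+;\mathbb R^m)$ is regular or uniformly continuous, then $\{b\}$ is admissible if and only if (1.1) holds.*

**(d)** *The family of all measurable $b$ with values in $\{-1,1\}^m$ satisfies (C1) for every gauge, but is not admissible.*

**Remark 2: (a)** Estimate (2.11) is the zero p-OAG property with an assignable residual constant. Since $L-\rho_0$ grows at most linearly in $\|d\|_\infty$, estimate (2.12) gives p-IOS for fixed $\theta$ and $b$. Its $KL$ term does not depend on any unknown quantity.

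**(b)** If $V(y_0)+\rho_0\ge L$, then $V$ never exceeds $\max(V(y_0),\varepsilon/2)$ by more than $\varepsilon/16$, although the signs are unknown and keep changing.

**(c)** Theorem 2 yields estimates (2.7)–(2.9) of [1], with the same offset $\chi$ and with the comparison functions $2\omega$ and $2\alpha^{-1}$. In particular, regulation is exact when $\chi(\rho_0)=0$. We do not claim exact regulation for the other members of $\mathcal B(\nu)$.

**(d)** The choice of a gauge is unavoidable. For any gauge $\nu$, the signal $b(t)=\int_0^{\min(t,1)}\nu(s)\,ds$ is Lipschitz, non-negative and satisfies (1.1), but $\int_0^\tau b<\nu(\tau)$ for all $\tau\in(0,1]$. By Theorem 3(a), the family of all signals satisfying (1.1) is not admissible.

**(e)** Persistent excitation over windows of one fixed length is not enough, even for $\dot y=bu+d$. If $d\equiv4/\tau$ and a bounded input achieves $\limsup|y|\le1$, then integration over $[t,t+\tau]$ gives $\|u\|_\infty\liminf_{t\to+\infty}\int_t^{t+\tau}|b|\ge2$.

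**(f)** The exponents in (2.10) were chosen to keep the proof short. They lead to extremely large amplitudes and frequencies. Practical tuning, measurement noise and actuator limits are not addressed.

## 3. Example: a double integrator with a reversing actuator

Consider the example of [1], with $b$ no longer positive:

$$\dot y_1=y_2,\qquad\dot y_2=\theta_1y_1+\theta_2y_2+bu+d. \tag{3.1}$$

Take $V=\frac12y_1^2+\frac12(y_1+y_2)^2$ and $k\equiv0$. Then $w=y_1+y_2$ and $\nabla Vf=2w^2-2V$. So (H) and (2.3) hold with $Q=2V$ and $\alpha(v)=v/8$. Since $|y|^2\le6V$ and $|\nabla V|^2\le6V$, we have

$$M\le4\sqrt{6V}+3+\sqrt2\le15(1+r)\quad\text{when }V\le r+1.$$

Conditions (2.5)–(2.7) are therefore met by

$$h(r)=\frac{1}{1+r}\min\Big(\frac1{100},\frac{\varepsilon}{64},\frac1{1+\Gamma}\Big).$$

Choose the gauge $\nu(\tau)=\exp(-1/\tau)$. Then $\mathcal B(\nu)$ contains every nonzero real trigonometric polynomial, with arbitrary real frequencies. To see this, write $b$ as a sum of $l$ complex exponentials with distinct frequencies. The Vandermonde matrix is invertible, so $|(b,\dot b,\dots,b^{(l-1)})(t)|$ is bounded away from zero. Taylor's formula and the equivalence of norms on polynomials of degree less than $l$ give

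$$\int_t^{t+\tau}|b|\ge c_1\tau^l-c_2\tau^{l+1}\qquad(t\ge0,\ 0<\tau\le1)$$

for some $c_1,c_2>0$. For small $\tau$, each window thus contains a point where $|b|\ge c_1\tau^{l-1}/2$. Since $b$ is Lipschitz, it keeps its sign on a subinterval of length $c_3\tau^l$, with $c_3>0$ independent of $t$. Hence (C1) and (C2) hold for all small $\tau$.

A single controller therefore handles $b\equiv0.01$, $b\equiv-1$, $b(t)=\sin^{100}t$ and $b(t)=\sin t+\sin(\sqrt2\,t)$. In each case, for all bounded $\theta$ and $d$, the gain and input are bounded, $\limsup V(y(t))\le\varepsilon$, and

$$V(y(t))\le\max\big(e^{-t/8}V(y_0),\ L-\rho_0,\ \varepsilon/2\big)+\varepsilon/16.$$

## 4. Proofs of Main Results

We use two lemmas. The first applies the transformation of [17, 18]. It bounds motion along one vector field by the net increment of the driving signal, however large its total variation is.

**Lemma 1:** *Let $X\in C^1(\mathbb R^n;\mathbb R^n)$ satisfy $|X|\le c_0$ and $|DX|\le c_1$ on a closed ball $\mathcal O$ of radius $\eta$. Let $y,W$ be absolutely continuous on $[\tau_1,\tau_2]$, with $W$ scalar and $\dot y=F(t)+X(y)\dot W$ a.e. for an integrable $F$. Suppose that $y$ stays in the concentric ball of radius $\eta/2$ and that $|W(t)-W(\tau_1)|\le\bar W$, where $c_0\bar W<\eta/2$ and $c_1\bar W\le1$. Then*

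$$|y(\tau_2)-y(\tau_1)|\le c_0|W(\tau_2)-W(\tau_1)|+3\int_{\tau_1}^{\tau_2}|F(t)|\,dt. \tag{4.1}$$

**Proof:** Let $\Phi(s,x)$ be the flow of $X$. For $x$ in the smaller ball and $|s|\le\bar W$, it exists, stays in $\mathcal O$, and satisfies

$$|\Phi(s,x)-x|\le c_0|s|,\qquad |D_x\Phi|\le e^{c_1|s|}\le3,\qquad D_x\Phi(s,x)X(x)=X(\Phi(s,x)).$$

Put $x(t)=\Phi(W(\tau_1)-W(t),y(t))$. By the last identity, $\dot x=D_x\Phi\,F$ a.e. Since $x(\tau_1)=y(\tau_1)$ and $|x(\tau_2)-y(\tau_2)|\le c_0|W(\tau_2)-W(\tau_1)|$, we obtain (4.1). ◁

The closed loop is locally Lipschitz in the state, with measurable bounded inputs. It therefore has a unique solution on a maximal interval $[0,t_{\max})$. We lift $\xi$ to a real-valued function, write $V(t)=V(y(t))$, and define

$$F=f+\sum_ig_i(b_ik_i+\varphi_i'\theta+A_i'd),\qquad a=\nabla V F,\qquad\psi=V+\xi.$$

Let $W$ be a primitive of $\sum_ib_iw_iU_i$. Then, a.e.,

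$$\dot y=F+\sum_ig_ib_iU_i,\qquad\dot V=a+\dot W,\qquad\dot\psi=\Omega+a+\dot W. \tag{4.2}$$

The second lemma says that $V$ can stay above a line of slope $-\alpha(v)$ only briefly and only by a small amount.

**Lemma 2:** *Let $0\le t_0<t_1<t_{\max}$ and $v=V(t_0)\ge\varepsilon/8$. Suppose that*

$$V(t)\ge v-\alpha(v)(t-t_0)\quad\text{for all }t\in[t_0,t_1], \tag{4.3}$$

*and that one of the following holds:*

**(I)** *$b\in\mathcal B(\nu,N)$, $v\ge\varepsilon/2$ and $v+\rho(t_0)\ge L$;*

**(II)** *$a\le-Q(y)/2+\alpha(v)$ a.e. on $[t_0,t_1]$.*

*Then $\alpha(v)(t_1-t_0)\le\varepsilon/32$ and $V(t_1)\le v+\varepsilon/32$.*

**Proof:** Put $r=v+\rho(t_0)$, $\eta=h(r)$ and $T=\eta^{20}$. By (2.3) and (2.5),

$$\eta\le\frac1{100m},\qquad\eta\le\alpha(v)\le v\le r\le\frac1\eta,\qquad\eta^3\le\frac\varepsilon{32}. \tag{4.4}$$

Let $t_2$ be the largest number in $(t_0,\min(t_1,t_0+T)]$ such that $V\le v+\eta^3$ on $J=[t_0,t_2]$. It suffices to prove

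$$V(t_2)<v+\eta^3\quad\text{and}\quad t_2<t_0+T. \tag{4.5}$$

Indeed, (4.5) forces $t_2=t_1$, and the conclusion then follows from (4.4).

*Step 1: the controller parameters on $J$.* By (4.3), (4.4) and (2.5), we have on $J$

$$|V-v|\le\eta^3,\qquad0\le\rho-\rho(t_0)\le\Gamma(v+1)T\le\eta^{19}.$$

Hence $v/2\le V\le r+1$, $\rho\le r+1$, and $Q\ge8\alpha(v)$ by (2.3). The running value $h=h(V+\rho)$ satisfies $|h-\eta|\le2\eta^3$. Therefore

$$\eta^{j+1}\le h^j\le2\eta^j\le\eta^{j-1}\quad\text{for }1\le j\le25.$$

Put $\lambda=\nu(\eta^{22})$ and $\gamma=\nu(\eta^{24})$, so that $\gamma\le\lambda\le\eta^{44}$. Since $\nu$ is non-decreasing, (2.10) gives on $J$

$$\eta^{-3}<\frac{10}{\nu(T)}\le\Omega\le\frac{10}\lambda,\qquad\gamma^2\le\Delta\le\lambda^2,\qquad G\ge\nu(\gamma^4)^{-2}. \tag{4.6}$$

Call the closed interval with center $j\pi/m$ and radius $4\lambda^2$ the *$j$-th band*, for $j\in\mathbb Z$. The bands are disjoint. If $U_i\ne0$, then $|S_i|<2\lambda^2$. Since $|\sin x|\ge\frac2\pi\operatorname{dist}(x,\pi\mathbb Z)$, the value of $\psi$ then lies in a band with $j\equiv i \pmod m$. Thus each band is associated with just one pulse.

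The range of $\psi$ on $J$ has length at most $2+10T/\lambda\le1/\lambda$, so it meets at most $m/\lambda$ bands. The union $E$ of these bands has measure

$$\operatorname{meas}(E)\le8m\lambda\le T^2. \tag{4.7}$$

*Step 2: the pulses cannot raise $V$ appreciably.* Let $\Theta(x)=\operatorname{meas}(E\cap(-\infty,x])$. This function is piecewise linear, and $\frac d{dt}\Theta(\psi)=\mathbf 1_E(\psi)\dot\psi$ a.e. All pulses vanish when $\psi\notin E$. Hence, a.e. on $J$,

$$\frac d{dt}\big(V-\Theta(\psi)\big)=\begin{cases}a,&\psi\notin E,\\-\Omega,&\psi\in E.\end{cases}$$

By (4.6) and (4.7), for every constant $c\ge-\eta^{-3}$,

$$a\le c\ \text{ a.e. on }J\quad\Longrightarrow\quad V(t)\le v+c(t-t_0)+T^2\ \text{ on }J. \tag{4.8}$$

Suppose that $a\le-2\alpha(v)$ a.e. on $J$. Then (4.8) and (4.3) give $V(t_2)\le v+T^2$ and $t_2-t_0\le T^2/\alpha(v)\le T^2/\eta<T$. Thus

$$a\le-2\alpha(v)\ \text{ a.e. on }J\quad\Longrightarrow\quad\text{(4.5) holds}. \tag{4.9}$$

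Since $Q\ge8\alpha(v)$ on $J$, this settles case (II).

From now on assume (I). Then $1\le N\le L\le1/\eta$, and (2.6) gives, a.e. on $J$,

$$|F|\le\eta^{-2},\qquad|a|\le\eta^{-3},\qquad a\le\nabla Vf+\eta^{-2}\max_i|w_i|. \tag{4.10}$$

In particular $\Omega+a>0$. Normalize $W(t_0)=0$. Using (4.8) with $c=\eta^{-3}$, together with (4.3) and (4.2), we get

$$|V-v|\le2\eta^{17},\qquad|W|\le3\eta^{17}\quad\text{on }J. \tag{4.11}$$

This proves the first inequality in (4.5). For the second, suppose to the contrary that $t_2=t_0+T$.

*Step 3: the plant state hardly moves.* We claim that

$$|y(t)-y(t_0)|<\eta^5\quad\text{for all }t\in J. \tag{4.12}$$

Let $\mathcal O$ be the closed ball of radius $\eta$ around $y(t_0)$. Since $v\le r$ and $|\nabla V|\le1/\eta$ on $\{V\le r+1\}$, the ball lies in that set. So $|g_i|$, $|Dg_i|$ and $|\nabla w_i|$ are at most $1/\eta$ on $\mathcal O$.

Define $\zeta\in C^1(\mathbb R)$ by $\zeta(x)=1/x$ for $|x|\ge\eta^5$ and $\zeta(x)=2\eta^{-10}x-\eta^{-20}x^3$ otherwise. Then $|\zeta|\le2\eta^{-5}$ and $|d\zeta/dx|\le2\eta^{-10}$. The vector fields $X_i=\zeta(w_i)g_i$ therefore satisfy

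$$|X_i|\le\eta^{-7},\qquad|DX_i|\le\eta^{-13}\quad\text{on }\mathcal O. \tag{4.13}$$

Since $U_i\neq0$ requires $|w_i|>h^4\ge\eta^5$, we have $g_ib_iU_i=X_i\,b_iw_iU_i$ on $J$.

Suppose that (4.12) first fails at $t_3\in J$. The function $\psi-\Theta(\psi)$ is non-decreasing in time, because its derivative is a.e. either $0$ or $\Omega+a$. Each band in $E$ is a level set of the map $x\mapsto x-\Theta(x)$. Consequently, the times in $[t_0,t_3]$ at which $\psi$ lies in a given band form a closed interval, possibly empty. Let $I_1,\dots,I_l$ be the non-empty ones, and let $W_j$ be the increment of $W$ over $I_j$.

Since $\dot W\le\dot\psi$, each $W_j$ is at most the length of a band. So $\sum_jW_j^+\le T^2$ by (4.7). Outside these intervals $\dot W=0$, so $\sum_jW_j=W(t_3)\ge-3\eta^{17}$. Thus

$$\sum_j|W_j|=2\sum_jW_j^+-\sum_jW_j\le4\eta^{17}.$$

On each $I_j$ we have $\dot y=F+X_i(y)\dot W$ for one index $i$. By (4.11) and (4.13), Lemma 1 applies there with $c_0=\eta^{-7}$, $c_1=\eta^{-13}$ and $\bar W=6\eta^{17}$. Outside the intervals $I_j$ we have $\dot y=F$. Summing the displacements gives

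$$|y(t_3)-y(t_0)|\le4\eta^{10}+3\eta^{18}<\eta^5.$$

This contradicts the choice of $t_3$ and proves (4.12). It follows that

$$|w_i(y(t))-w_i(y(t_0))|\le\eta^4\quad\text{for all }t\in J\text{ and all }i. \tag{4.14}$$

*Step 4: the contradiction.* There are two cases.

<u>Case 1:</u> $|w_i(y(t_0))|\le5\eta^4$ for all $i$.

Then $\max_i|w_i|\le6\eta^4\le h(r)$ and $\varepsilon/4\le V\le r+1$ on $J$. By (2.7), (4.10) and (4.4),

$$a\le-4\alpha(v)+6\eta^2\le-2\alpha(v)\quad\text{a.e. on }J.$$

Now (4.9) contradicts $t_2=t_0+T$.

<u>Case 2:</u> $|w_i(y(t_0))|>5\eta^4$ for some $i$.

By (4.14), $w_i$ has constant sign on $J$ and $|w_i|\ge4\eta^4\ge2h^4$. Also $V\ge\varepsilon/4$. So the first two cutoff factors in $U_i$ equal 1 on $J$.

Since $T\le1/N$, condition (C2) provides a closed interval $I\subseteq J$ of length $\nu(T)$ and a sign $\varsigma\in\{-1,1\}$ such that $b_iw_i=\varsigma|b_iw_i|$ a.e. on $I$. By (4.6) and (4.11), $\psi$ increases by more than 9 between the endpoints of $I$.

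The sine maps $[\gamma^2/2,\gamma^2]$ into $[\gamma^2/4,\gamma^2]$. Hence the $2\pi$-periodic set

$$\{x\in\mathbb R:\ \gamma^2/4\le-\varsigma\sin(x-i\pi/m)\le\gamma^2\}$$

contains an interval $[x_1,x_2]$ of length $\gamma^2/2$ lying between the values of $\psi$ at the endpoints of $I$. By continuity, there is $[\tau_1,\tau_2]\subseteq I$ on which $\psi\in[x_1,x_2]$, with $\psi(\tau_1)=x_1$ and $\psi(\tau_2)=x_2$.

On $[\tau_1,\tau_2]$ we have $0<|S_i|\le\Delta$. So $U_i=GS_i\ne0$ and the other pulses vanish. This gives $\dot W\le-G\gamma^2\eta^4|b_i|$ a.e. Also $\Omega+a\le2\Omega\le20/\gamma$. Integrating the last equation in (4.2), we find

$$\frac{\gamma^2}2\le\frac{20}\gamma(\tau_2-\tau_1)-G\gamma^2\eta^4\int_{\tau_1}^{\tau_2}|b_i(s)|\,ds. \tag{4.15}$$

Dropping the last term shows that $\tau_2-\tau_1\ge\gamma^3/40\ge\gamma^4$. Since $\gamma^4\le1/N$, condition (C1) and (4.6) give

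$$G\int_{\tau_1}^{\tau_2}|b_i(s)|\,ds\ge\frac1{\nu(\gamma^4)}\ge\gamma^{-4}.$$

The right-hand side of (4.15) is therefore at most $20T/\gamma-\eta^4/\gamma^2$, which is negative. This contradiction proves (4.5) and the lemma. ◁

**Proof of Theorem 1:** Put $\ell=\max(L-\rho_0,\varepsilon/2)$ and $Y(t)=\max(\omega(V(y_0),t),\ell)$. The function $Y$ is non-increasing and $\dot Y\ge-\alpha(Y)$ a.e. Hence

$$Y(t)\ge Y(t_0)-\alpha(Y(t_0))(t-t_0)\quad\text{for }t\ge t_0\ge0. \tag{4.16}$$

Suppose that $V(t_1)>Y(t_1)$ for some $t_1<t_{\max}$. Since $V(0)\le Y(0)$, there is a last time $t_0<t_1$ at which $V=Y$. Put $v=V(t_0)$. Then (4.16) implies (4.3). Condition (I) holds because $v\ge\ell$ and $\rho(t_0)\ge\rho_0$. Lemma 2 and (4.16) yield

$$Y(t_1)\ge v-\frac\varepsilon{32},\qquad V(t_1)\le v+\frac\varepsilon{32}\le Y(t_1)+\frac\varepsilon{16}. \tag{4.17}$$

So (2.12) holds on $[0,t_{\max})$, and $V\le\bar V$ there. It follows that $y$ and $\dot\rho$ are bounded, and that $\rho$ and $\Omega$ are bounded on bounded time intervals. Therefore $t_{\max}=+\infty$.

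We turn to (2.13). The gain is non-decreasing, and there is nothing to prove if $\rho<L$ at all times. Otherwise let $t_*$ be the first time at which $\rho\ge L$, so that $\rho(t_*)=\max(\rho_0,L)$. The class $\mathcal B(\nu,N)$ is invariant under forward time shifts. We may thus apply (2.12) from time $t_*$, which gives

$$(V(t_*+s)-\varepsilon)^+\le2\big(\omega(\bar V,s)-\varepsilon/2\big)^+\quad\text{for }s\ge0. \tag{4.18}$$

Integrating the update law and substituting $x=\omega(\bar V,s)$, we obtain

$$\lim_{t\to+\infty}\rho(t)-\rho(t_*)\le\Gamma\int_{\varepsilon/2}^{\bar V}\frac{2x}{\alpha(x)}\,dx\le\frac{\Gamma\bar V^2}{\alpha(\varepsilon/2)}. \tag{4.19}$$

This proves (2.13).

The state $(y,\rho,\xi)$ now lies in a compact subset of $\mathbb R^n\times\mathbb R_+\times(\mathbb R/2\pi\mathbb Z)$. So $u$ is bounded and $\dot y$ is essentially bounded. The function $(V(t)-\varepsilon)^+$ is then Lipschitz, and it is integrable because $\rho$ is bounded. By Barbălat's lemma it tends to zero, which is (2.11). ◁

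**Proof of Theorem 2:** By Remark 1, Theorem 1 applies. The quantity $a$ is the derivative of $V$ under the feedback (2.14) alone. Inequality (4.8) of [1] is a pointwise bound on this derivative, valid under (2.4) for $2C\kappa\ge1$, $\rho>\kappa$ and $b_i\ge B$. It gives

$$a(t)\le-Q(y(t))/2+\chi(\rho(t))\quad\text{for a.e. }t\ge0. \tag{4.20}$$

Note that $\chi(\rho)$ and $\rho\chi(\rho)$ are non-increasing.

Fix $\ell>\alpha^{-1}(\chi(\rho_0))$ and put $Y(t)=\max(\omega(V(y_0),t),\ell)$. Suppose that $V(t_1)>Y(t_1)$, and define $t_0$ and $v\ge\ell$ as in the preceding proof. Then (4.3) holds, and (4.20) gives the inequality in (II).

If $v<\varepsilon/8$, then $v/2\le V\le\varepsilon/8$ on a right neighborhood of $t_0$. There the pulses vanish and $\dot V=a\le-3\alpha(v)$, which contradicts (4.3). Hence $v\ge\varepsilon/8$, and Lemma 2 gives (4.17). In particular $Y(t_1)\ge\varepsilon/16$, so $V(t_1)\le2Y(t_1)$. Thus $V\le2Y$ at all times. Letting $\ell$ decrease to $\alpha^{-1}(\chi(\rho_0))$ proves (2.16), and $V\le\bar V_*$ follows.

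If $\rho$ ever satisfies $\rho\ge L_*$, let $t_*$ be the first such time. Then $\chi(\rho(t_*))\le\kappa\chi(\kappa)/\rho(t_*)\le\alpha(\varepsilon/2)$. Applying (2.16) from time $t_*$ gives (4.18) with $\bar V_*$ in place of $\bar V$. The computation (4.19) completes the proof. ◁

**Proof of Theorem 3:** For the first assertion, apply Theorem 1 with $k\equiv0$ and $\rho_0=\xi_0=0$, and choose $N_b$ so that $b\in\mathcal B(\nu,N_b)$. When $\max(|y_0|,L)\le R$, estimates (2.12) and (2.13) confine the state to a compact set that depends only on $R$. Since $u$ is a continuous function of the state, (2.17) follows.

We will use the fact that every positive non-decreasing function $\ell$ on $(0,1]$ dominates a gauge, namely

$$\nu(\tau)=\int_0^1\varrho(s)\min\big(\ell(s\tau),s^2\tau^2\big)\,ds.$$

We will also use the plant

$$\dot y_i=\theta y_i^2+b_iu_i+d,\qquad i=1,\dots,m,\qquad\theta,d\in\mathbb R, \tag{4.21}$$

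which satisfies (H) with $V=Q=|y|^2$.

**(a)** Take the controller, $\Xi$ and $N_b$ given by Definition 2 for (4.21) and $\varepsilon=1$. Let $b\in\mathcal F$, $0<\tau\le1/N_b$, $y_0=0$ and $\theta\equiv d\equiv5/\tau$. Then $\|u\|_\infty\le\Xi(5/\tau)$, and

$$\frac d{dt}\arctan y_i=\frac5\tau+\frac{b_iu_i}{1+y_i^2}\ge\frac5\tau-\Xi(5/\tau)\,|b_i|.$$

The arctangent changes by less than $\pi$. Hence $\int_t^{t+\tau}|b_i|\ge1/\Xi(5/\tau)$ for all $t\ge0$. Any gauge dominated by $\tau\mapsto1/\Xi(5/\tau)$ has the required property.

**(b)** Let $b\in\mathcal F$ satisfy (C1) for $\nu$ and $N$, and consider a window of length $\tau\le1/N$. If $b_i$ keeps its sign on each of at most $j$ pieces of every unit interval, it keeps its sign on a subinterval of length $\tau/j\ge\nu(\tau)/j$.

Suppose instead that $|b_i(t)-b_i(s)|\le H|t-s|^{1/j}$ for $|t-s|\le1$, where $H,j\ge1$. By (C1), the window contains a point where $|b_i|\ge\nu(\tau)$. So $b_i$ keeps its sign on a subinterval of length $\frac12(\nu(\tau)/H)^j$.

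The function $\tilde\nu=\exp(-1/\nu)$ is a gauge with $\tilde\nu\le\nu$. For small $\tau$ it is below both of these lengths. Hence $\mathcal F\subseteq\mathcal B(\tilde\nu)$. Together with (a) and the first assertion, this proves (b).

**(c)** Necessity follows from (a). Conversely, let (1.1) hold, and let $\ell_1(\tau)$ be the minimum over $i$ of its left-hand side. Let $\ell_2(\tau)$ be the infimum, over $i$ and $t$, of the supremum of the lengths of subintervals of $[t,t+\tau]$ on which $b_i$ keeps its sign. Both functions are non-decreasing, and $\ell_1>0$.

We also have $\ell_2>0$ on $(0,1]$. For a component with boundedly many sign changes this is immediate. For a uniformly continuous component, each window contains a point where $|b_i|\ge\ell_1(\tau)$, and the sign persists over a distance independent of $t$. Thus $b\in\mathcal B(\nu,1)$ for any gauge dominated by $\min(\ell_1,\ell_2/2)$, and $\{b\}$ is admissible.

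**(d)** Condition (C1) holds because $\tau\ge\nu(\tau)$. Consider any locally Lipschitz dynamic feedback for (4.21), with $\theta\equiv0$, $d\equiv1$ and $y_0=0$. Solve the closed-loop equations with $b_iu_i$ replaced by $|u_i|$. Along the maximal solution, set $b_i(t)=-1$ where $u_i(t)<0$, and set $b_i(t)=1$ at all other $t\ge0$. By uniqueness, this solution is the maximal closed-loop solution for that $b$. It satisfies $y_i(t)\ge t$, so either it is not global or it violates (2.11). ◁

## References

[1] I. Karafyllis and M. Krstic, "DADS Under Unknown Input Coefficients", arXiv:2510.04117, 2025.

[2] I. Karafyllis and M. Krstic, "Deadzone-Adapted Disturbance Suppression Control for Global Practical IOS and Zero Asymptotic Gain to Matched Uncertainties", arXiv:2311.07938, 2023.

[3] I. Karafyllis, M. Krstic and A. Aslanidis, "Deadzone-Adapted Disturbance Suppression Control for Strict-Feedback Systems", arXiv:2402.17222, 2024.

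[4] I. Karafyllis and M. Krstic, "Beyond Nonlinear Small-Gain Design: DADS with Partial-State Feedback", arXiv:2605.21344, 2026.

[5] I. Karafyllis, A. Aslanidis and M. Krstic, "Partial-State Deadzone-Adapted Disturbance Suppression Control for Strict-Feedback Systems", arXiv:2610.05797, 2026.

[6] A. Ilchmann and E. P. Ryan, "Universal λ-Tracking for Nonlinearly-Perturbed Systems in the Presence of Noise", *Automatica*, 30, 1994.

[7] R. D. Nussbaum, "Some Remarks on a Conjecture in Parameter Adaptive Control", *Systems & Control Letters*, 3, 1983.

[8] Z. Chen, "Nussbaum Functions in Adaptive Control with Time-Varying Unknown Control Coefficients", *Automatica*, 102, 2019.

[9] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel Control of Nonlinear Systems", *Mathematics of Control, Signals, and Systems*, 33, 2021.

[10] S. V. Drakunov, "Sliding Mode Control of the Systems with Uncertain Direction of Control Vector", *Proceedings of the 32nd IEEE Conference on Decision and Control*, 1993.

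[11] T. R. Oliveira, L. Hsu and A. J. Peixoto, "Output-Feedback Global Tracking for Unknown Control Direction Plants with Application to Extremum-Seeking Control", *Automatica*, 47, 2011.

[12] A. Scheinker and M. Krstic, "Minimum-Seeking for CLFs: Universal Semiglobally Stabilizing Feedback Under Unknown Control Directions", *IEEE Transactions on Automatic Control*, 58, 2013.

[13] M. Abdelgalil and J. I. Poveda, "Hybrid Minimum-Seeking in Synergistic Lyapunov Functions: Robust Global Stabilization under Unknown Control Directions", arXiv:2408.04882, 2024.

[14] F. Mazenc, M. Malisoff and E. Fridman, "Extremum Seeking for Linear Time-Varying Systems with Unknown Control Directions", arXiv:2408.13344, 2024.

[15] J. Sugie and M. Onitsuka, "Growth Conditions for Uniform Asymptotic Stability of Damped Oscillators", *Nonlinear Analysis*, 98, 2014.

[16] R. Suttner, "Extremum Seeking Control with an Adaptive Dither Signal", *Automatica*, 101, 2019.

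[17] H. Doss, "Liens entre équations différentielles stochastiques et ordinaires", *Annales de l'Institut Henri Poincaré B*, 13, 1977.

[18] H. J. Sussmann, "On the Gap Between Deterministic and Stochastic Ordinary Differential Equations", *Annals of Probability*, 6, 1978.
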